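# OneBoB: Single-Pass Exact Backward-over-Backward for Softmax Attention from a Subquadratic Checkpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward-over-backward (BoB) applies the second derivative of softmax attention to a probe. The FlashBoB algorithm evaluates every attention weight twice. For dense attention it moves at least $46N^2d^2/M$ words, where $N$ is the sequence length, $d$ the head dimension and $M$ the on-chip memory. Its second pass looks unavoidable, because the column outputs need row scalars that depend on the probe and on entire rows.

We show that a probe-independent checkpoint of $o(N^2)$ words removes the second pass. For fixed $d$ and $M\ge 3d+6$, as $N\to\infty$, our algorithm OneBoB computes BoB in exact arithmetic and evaluates each weight once. We also prove a lower bound in the score-recomputation model, where exponentials are applied only to attention scores. In that model, with $o(N^2)$ checkpoints, the optimal coefficient of $N^2d^2/M$ for dense attention tends to **1** as $d$ and $M/d^2$ grow. The main step computes the action of a matrix's transpose from a few products with the matrix itself, which reverses the dependency behind the second pass. We charge for reading the checkpoint but not for building it, and the required sequence lengths are far beyond practice.

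## 1 Introduction

FlashAttention [6] computes exact attention by regenerating tiles of the attention matrix in on-chip memory (SRAM), so that the matrix is never kept in off-chip memory (HBM). The first backward pass needs one such regeneration. Its only row-wide correction can be read off the saved forward output.

Second derivatives lose this shortcut. Givans, Crawshaw and Liu [8] show that BoB introduces two new row scalars, $\alpha_i$ and $E_i$. Their algorithm FlashBoB obtains these in one pass and uses them in another. They prove that its traffic, $\Theta(N^2d^2/M)$, has the optimal order under score recomputation. This leaves open how far the number of passes and the leading constant can be reduced.

Saving more state does not obviously help. The scalars $\alpha_i,E_i$ depend on the probe, so they cannot be saved in advance. In essence we must compute $A^\top Ay$ for a new vector $y$, where $A$ is the unnormalized attention matrix. An entry generated early in row $i$ must be multiplied by $(Ay)_i$, which is known only when the row ends. The direct remedies are to store that entry or to generate it again.

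OneBoB does neither. A left-to-right pass can multiply by the lower block triangle of $A^\top A$. The missing upper triangle is its transpose. We express the transpose through $N^\eta$ products with the lower triangle, for any small $\eta>0$, plus a remainder with a subquadratic description. A second construction reduces all these products to two multiply-adds per attention weight.

Our results concern dense or causal attention in exact arithmetic, with the checkpoint supplied in advance. Let $N_+$ be the number of valid query–key pairs.

- **One pass.** For fixed $d$ and $M\ge3d+6$, OneBoB uses $o(N^2)$ words of HBM, including the checkpoint, and evaluates each exponential once. Any fixed number of probes can share the pass at the same leading cost (Theorem 4.4).
- **Optimal leading constant.** Under score recomputation with $o(N^2)$ checkpoints, the optimal traffic for long sequences is $\bigl(1+O(1/d+d^2/M)\bigr)N_+d^2/M$ when $d$ and $M/d^2$ are large (Theorem 4.5 and Corollary 4.6).
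- **Polynomial savings.** If $d$ is fixed and $M\ge N^\mu$ for a constant $\mu>0$, then one pass is possible with checkpoint size and traffic both $N^{2-\Omega(1)}$ (Theorem 4.7).

## 2 Related Work

**Attention I/O.** Saha and Ye [13] prove $\Omega(N^2d^2/M)$ large-cache lower bounds for algorithms that compute the scores. Li et al. [11] treat the first backward pass, and [8] transfers the forward bound to BoB. These results do not determine leading constants. Our lower bound uses the same segmentation method, due to Hong and Kung [9]. It adds an allowance for saved state and a sharper rank count, of the kind studied in bipartite rigidity [10].

**Schedules for backward-over-backward.** The authors of [8] argue that a single pass must store an $N\times N$ array, accumulate column outputs in HBM, or keep $\Theta(Nd)$ accumulators on chip. OneBoB accumulates in HBM and pays for it. That choice alone does not remove the dependency on $\alpha$ and $E$: FlashBack [7] also makes it and, as reported in [8], still evaluates each probability twice.

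**Rigidity and composition with advice.** Alman and Williams [2] proved that Walsh–Hadamard matrices are not rigid by interpolating parity on the typical Hamming weights. Alman [1] extended non-rigidity to Kronecker powers. Proposition 4.2 applies the interpolation argument of [2] to partial transposes. Using advice to compose maps in the wrong order has a precedent in the pointer-jumping protocol of Pudlák, Rödl and Sgall [12].

**Rectangular matrix multiplication.** Proposition 4.3 uses Schönhage's identity [14], with tensor powers as in Coppersmith [5]. The division of its products into private and shared ones is due to Alman and Vassilevska Williams [3]. We use the transposed form of their construction and include a proof. Our contribution is the order reversal, and its combination with these tools into a one-pass algorithm with the optimal constant.

## 3 Background and Preliminaries

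**Attention.** The *base point* consists of $Q,K,V,dO\in\mathbb R^{N\times d}$, with rows $q_i,k_i,v_i,do_i$. Put $\tau=d^{-1/2}$ and $S_{ij}=\tau\langle q_i,k_j\rangle$. In dense attention all pairs $(i,j)$ are valid. In causal attention those with $j\le i$ are valid. Let $A_{ij}=\exp(S_{ij})$ on valid pairs and $A_{ij}=0$ elsewhere. Define

$$
Z_i=\sum_jA_{ij},\qquad P_{ij}=A_{ij}/Z_i,\qquad dP_{ij}=\langle do_i,v_j\rangle,
$$

$$
D_i=\sum_jP_{ij}\,dP_{ij},\qquad dS_{ij}=P_{ij}(dP_{ij}-D_i).
$$

**Backward-over-backward.** A *probe* is a triple $U_Q,U_K,U_V\in\mathbb R^{N\times d}$. BoB is the vector–Jacobian product of the first backward map with this probe. We use the formulas of [8, §4.2]. Set

$$
\begin{aligned}
F_{ij}&=\tau\bigl(\langle u_{Q,i},k_j\rangle+\langle q_i,u_{K,j}\rangle\bigr),&
H_{ij}&=\langle do_i,u_{V,j}\rangle+F_{ij}(dP_{ij}-D_i),\\
\alpha_i&=\sum_jP_{ij}F_{ij},&
E_i&=\sum_jP_{ij}H_{ij}-\alpha_iD_i.
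\end{aligned}\tag{1}
$$

With $\bar S_{ij}=P_{ij}(H_{ij}-\alpha_i\,dP_{ij}-E_i)$, the outputs are

$$
\begin{aligned}
\bar q_i&=\tau\sum_j(\bar S_{ij}k_j+dS_{ij}u_{K,j}),&
\overline{do}_i&=\sum_jP_{ij}\bigl(u_{V,j}+(F_{ij}-\alpha_i)v_j\bigr),\\
\bar k_j&=\tau\sum_i(\bar S_{ij}q_i+dS_{ij}u_{Q,i}),&
\bar v_j&=\sum_iP_{ij}(F_{ij}-\alpha_i)\,do_i.
\end{aligned}\tag{2}
$$

**Score recomputation with a checkpoint.** SRAM holds $M$ real words and HBM is unbounded. A *program* is a fixed sequence of loads, stores and operations on words in SRAM. The operations are $+,-,\times,\div$, with real constants allowed, and exponentiation of a word equal to some score $S_{ij}$. Scores may be obtained by any sequence of these operations. Inputs start in HBM and outputs end there. The traffic $\mathrm{IO}$ is the number of loads and stores.

A *checkpoint* is a list of $W$ further words initially in HBM. Each is a real-analytic function of the base point and is independent of the probe. A program makes *one pass* if it evaluates each $\exp(S_{ij})$ at most once.

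**FlashBoB.** Saving $Z_i$ in place of $\log Z_i$ puts FlashBoB in this model, with $W=O(Nd)$. For dense attention, [8, Theorem 4.3] gives the leading traffic $4dN^2/B_r+(3d+4)N^2/B_c$. The first pass holds at least seven $d$-vectors for each of $B_r$ rows. The second holds six for each of $B_c$ columns. The traffic is therefore at least $(28+18)N^2d^2/M$.

## 4 OneBoB: Algorithm and Analysis

We isolate the products that cause the second pass (§4.1), reverse their order of dependence (§4.2), and reduce their width (§4.3). We then give the algorithm (§4.4) and its bounds (§4.5). Proofs are in the appendices.

### 4.1 Reduction to Gram products

The column outputs in (2) are affine in $\alpha$ and $E$. This structure, which drives FlashBoB, also confines the difficulty to one kind of product.

**Proposition 4.1 (Reduction).** *With $O(Nd^4)$ checkpoint words and $O(Nd^4)$ arithmetic operations, BoB for one probe reduces to $O(d^4)$ products of the forms*

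$$
Ay,\qquad A^\top y,\qquad A^\top\Theta Ay.
$$

*All vectors $y$ are formed before any product is taken. Each $\Theta$ is a saved diagonal matrix that depends only on the base point.*

The proof is in Appendix A. We call the third kind a *Gram product*.

### 4.2 Order reversal

Split the columns of $A$ into $p$ consecutive panels $A_1,\dots,A_p$ of nearly equal width. By symmetry,

$$
A^\top\Theta A=G_0+G_1+G_1^\top,
$$

where $G_0$ is block diagonal and $G_1$ is strictly block lower triangular. We save $G_0$, which has about $N^2/p$ entries.

Products with $G_1$ follow the order of the panels. For $z=(z_1,\dots,z_p)$, start from $s_0=0$ and compute

$$
(G_1z)_t=A_t^\top\Theta s_{t-1},\qquad s_t=s_{t-1}+A_tz_t. \tag{3}
$$

Both vectors applied to panel $t$ are known before that panel is generated. The corresponding recurrence for $G_1^\top$ visits the panels in the opposite order. The next proposition lets us avoid it.

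A *partial permutation matrix* is a 0/1 matrix with at most one nonzero entry in each row and column.

**Proposition 4.2 (Transposition from forward products).** *For every $\eta>0$ there is $\delta>0$ with the following property. For every $N$ there are $h=O(N^\eta)$ scalars $c_a$ and partial permutation matrices $\Gamma_a$ such that, for every $G\in\mathbb R^{N\times N}$, the matrix*

$$
R(G)=G^\top-\sum_{a=1}^h c_a\Gamma_aG\Gamma_a
$$

*can be applied to any vector in $O(N^{2-\delta})$ arithmetic operations, given $O(N^{2-\delta})$ saved linear forms in $G$.*

The proof is in Appendix B. Taking $G=G_1$ gives

$$
A^\top\Theta Ay=G_0y+R(G_1)y+G_1y+\sum_{a=1}^hc_a\Gamma_a\,G_1(\Gamma_ay). \tag{4}
$$

The first two terms use only $y$ and the checkpoint. The others are $h+1$ instances of (3), and they can run together.

### 4.3 Width reduction

Each panel must now be multiplied by about $N^\eta$ vectors. A small saved sketch reduces this to one vector per block.

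**Proposition 4.3 (One vector per block).** *For every $\gamma\in(0,1)$ there is $\beta\in(0,1)$ such that, for all large $N$, some $n\le N^{1/8}$ has the following property. Let $B$ be an $N_1\times N_2$ matrix with $N_1,N_2\le N$. Pad it with zeros and cut it into an $n\times n$ grid of contiguous blocks of size $\lceil N_1/n\rceil\times\lceil N_2/n\rceil$.*

*Given a sketch of at most $\gamma N_1N_2+O(N^{3/2})$ linear forms in $B$, any product $BY$ with at most $N^\beta$ columns can be computed using:*

- *one matrix–vector product with each block, where the vector depends only on $Y$;*
- *at most $2\gamma N_1N_2+O(N^{3/2})$ further arithmetic operations.*

The proof is in Appendix C. Applying the proposition to $B^\top$ uses the transposes of the same blocks, so one visit to a block serves both directions.

### 4.4 Algorithm

Put $b=\lfloor M/(d+2)\rfloor-2$.

**Algorithm 1: OneBoB.**

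*Checkpoint:* the data of Proposition 4.1; for each $\Theta$, the matrix $G_0$ and the saved forms for $R(G_1)$; and sketches of every $A_t$ and $A_t^\top$.

1. Form the vectors of Proposition 4.1 for all probes. For each Gram product, start recurrence (3) for every $z\in\{y,\Gamma_1y,\dots,\Gamma_hy\}$.
2. For $t=1,\dots,p$:
   - **Collect.** Let $Y_t$ contain all vectors to be multiplied by $A_t$, including each $z_t$. Let $X_t$ contain all vectors to be multiplied by $A_t^\top$, including each $\Theta s_{t-1}$.
   - **Encode.** Apply Proposition 4.3 to $A_tY_t$ and $A_t^\top X_t$. Each block $B$ of the panel now needs only two products, $Bg$ and $B^\top g'$.
   - **Sweep.** Process each block in runs of $b$ consecutive rows, holding $q_i$, $g'_i$ and an accumulator for $(Bg)_i$. For each column valid for some row of the run, load $k_j$, $g_j$ and the partial sum for $(B^\top g')_j$. Evaluate each valid $A_{ij}$, use it in both sums, and discard it. Store the column sum before moving on, and store the row sums when the run ends.
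   - **Decode.** Recover $A_tY_t$ and $A_t^\top X_t$, and advance the recurrences.
3. Assemble the Gram products by (4) and the outputs by Proposition 4.1.

### 4.5 I/O complexity and optimality

**Theorem 4.4 (Correctness and traffic).** *Fix $d,r\ge1$, $M\ge3d+6$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, OneBoB with suitable parameters computes dense or causal BoB for $r$ probes in one pass. It uses at most $\varepsilon N^2$ words of HBM, including the checkpoint, and*

$$
\mathrm{IO}\le\frac{d+3}{\lfloor M/(d+2)\rfloor-2}\,N_++\varepsilon N^2.
$$

*Remark.* The leading term does not depend on $r$. Values and probes reach the sweep only through one scalar per row and one per column of each block. Appendix D contains the ledger.

**Theorem 4.5 (Lower bound under score recomputation).** *Every program in the model of §3 that computes dense or causal BoB from a checkpoint of $W$ words satisfies*

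$$
\mathrm{IO}\ge\frac{(N_+-N-W)\,d^2}{M+2d^2}-M.
$$

The program may make any number of passes. The proof is in Appendix E.

For a fixed mask type and number of probes, let $c^*(d,M)$ be the infimum of

$$
\limsup_{N\to\infty}\ \frac{\mathrm{IO}}{N_+d^2/M}
$$

over families of programs in this model with $W=o(N^2)$.

**Corollary 4.6 (Optimal leading constant).** *For $M>3d+6$,*

$$
\frac{M}{M+2d^2}\ \le\ c^*(d,M)\ \le\ \frac{(d+2)(d+3)}{d^2}\cdot\frac{M}{M-3d-6}.
$$

*One-pass programs achieve the upper bound. In particular, $c^*(d,M)\to1$ when $d\to\infty$ and $M/d^2\to\infty$.*

Indeed, let $\varepsilon$ tend to zero slowly in Theorem 4.4 and use $b\ge(M-3d-6)/(d+2)$. Theorem 4.5 gives the other inequality. For example, $0.94<c^*(64,2^{17})<1.09$.

**Theorem 4.7 (Polynomially subquadratic checkpoint).** *For every $\mu\in(0,1]$ there is $\delta'>0$ such that the following holds for fixed $d,r$ and all large $N$. If $M\ge N^\mu$, then dense or causal BoB for $r$ probes has a one-pass program with checkpoint size and traffic $O(N^{2-\delta'})$.*

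This variant uses order reversal without width reduction (Appendix D). Its traffic is not claimed to be optimal.

## 5 Discussion

Under score recomputation with a subquadratic checkpoint, a second derivative of attention costs, to leading order, only the traffic needed to bring each query together with each key once. The dependency through $\alpha$ and $E$ and the width of the values and probes affect only lower-order terms. Theorem 4.5 shows that no subquadratic checkpoint can lower the limiting constant further in this model.

**Limitations.** The checkpoint is much larger than FlashBoB's saved state. Our construction of it forms $N\times N$ Gram matrices and takes polynomial but superquadratic time. The result therefore concerns repeated queries at one base point, as in an iterative Hessian solver. It does not speed up a single call from scratch.

The threshold for $N$ in our proof is at least exponential in $1/\varepsilon$. We report no experiments and make no claim of numerical stability. The lower bound does not cover programs that exponentiate quantities other than scores. We do not determine the smallest checkpoint that permits one pass with subquadratic traffic.

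## Appendix A. Proof of Proposition 4.1

Save $Z$ and $D$, and expand all inner products in (1) and (2).

**Row outputs.** Every sum over $j$ is a combination of entries $(Ay)_i$, where $y_j$ is a monomial of degree at most three in $(k_j,v_j,u_{K,j},u_{V,j})$. There are $O(d^3)$ such vectors. The coefficients involve only row $i$ of the inputs and the scalars $Z_i^{-1},D_i,\alpha_i,E_i$. From these products we obtain first $\alpha_i$, then $E_i$, and then $\bar q_i$ and $\overline{do}_i$.

**Column outputs.** The terms free of $\alpha$ and $E$ are combinations of entries $(A^\top y)_j$, where $Z_iy_i$ is a monomial of degree at most three in $(q_i,do_i,u_{Q,i},D_i)$. Again there are $O(d^3)$ vectors. The remaining terms are

$$
-\tau\sum_iP_{ij}\bigl(\alpha_i\langle do_i,v_j\rangle+E_i\bigr)q_i
\qquad\text{and}\qquad
-\sum_iP_{ij}\alpha_i\,do_i.
$$

They require $A^\top(\theta\odot\alpha)$ and $A^\top(\theta\odot E)$ for $O(d^2)$ vectors $\theta$. Here $\odot$ is the entrywise product, and $Z_i\theta_i$ is a monomial of degree at most two in $(q_i,do_i)$.

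**Eliminating the row scalars.** Save the vectors

$$
a_i=\tau\sum_jP_{ij}k_j,\qquad a'_i=\tau\sum_jdS_{ij}k_j-D_ia_i.
$$

Then (1) becomes

$$
\begin{aligned}
\alpha_i&=\langle u_{Q,i},a_i\rangle+\tau\sum_jP_{ij}\langle q_i,u_{K,j}\rangle,\\
E_i&=\langle u_{Q,i},a'_i\rangle+\sum_jP_{ij}\Bigl(\langle do_i,u_{V,j}\rangle+\tau\langle q_i,u_{K,j}\rangle\bigl(\langle do_i,v_j\rangle-2D_i\bigr)\Bigr).
\end{aligned}
$$

Thus each of $\alpha$ and $E$ has the form $y_0+\sum_\nu\phi_\nu\odot Ay_\nu$, with $O(d^2)$ terms. The vector $y_0$ is computed directly from the probe and the saved vectors. The $j$-th entry of $y_\nu$ is a coordinate of $u_{K,j}$, $u_{V,j}$ or $u_{K,j}\otimes v_j$. Each $\phi_\nu$ depends only on the base point.

Every remaining product therefore equals

$$
A^\top(\theta\odot y_0)+\sum_\nu A^\top\operatorname{diag}(\theta\odot\phi_\nu)\,Ay_\nu.
$$

Save the $O(d^4)$ diagonals. Forming all vectors and combining the results takes $O(d^4)$ operations per token. ∎

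## Appendix B. Proof of Proposition 4.2

We use one result on matrix multiplication. Over $\mathbb Q$, an $N\times N$ matrix can be multiplied by an $N\times w$ matrix with $w\le N^{0.17}$ in $N^{2+o(1)}$ arithmetic operations. This is Coppersmith's bound [5], combined with the invariance of the exponent under permuting the three dimensions [4].

Call a map $G\mapsto\Gamma G\Gamma$ a *sandwich* if $\Gamma$ is a partial permutation matrix. A tensor product of sandwiches is a sandwich.

**Step 1: Transposition up to a map of low rank.** Let $n=2^m$, and identify $\mathbb R^{n\times n}$ with $(\mathbb R^{2\times2})^{\otimes m}$ by the Kronecker product. Let $T_\ell$ transpose the $\ell$-th factor. These maps are commuting involutions, and their product is the full transposition $T$.

For a $2\times2$ matrix,

$$
G^\top=\sum_{a,b\in\{1,2\}}(e_ae_b^\top)\,G\,(e_ae_b^\top).
$$

Hence, for $I\subseteq[m]$, the map $T_I=\prod_{\ell\in I}T_\ell$ is a sum of $4^{|I|}$ sandwiches.

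The symmetric $2\times2$ matrices have dimension three, and the skew-symmetric ones have dimension one. The operator

$$
\Delta=\sum_{\ell=1}^m\frac{\mathrm{id}-T_\ell}{2}
$$

is therefore diagonalizable, with eigenvalue $i$ of multiplicity $\binom mi3^{m-i}$. On that eigenspace, $T$ acts as $(-1)^i$.

Fix $\rho\in(0,1/4)$. Choose a polynomial $\pi$ of degree at most $2\rho m$ such that $\pi(i)=(-1)^i$ for all integers $i$ with $|i-m/4|\le\rho m$. Put

$$
\Phi=\pi(\Delta),\qquad \Psi=T-\Phi.
$$

The map $\Psi$ vanishes on the eigenspaces in this window. By Hoeffding's inequality,

$$
\operatorname{rank}\Psi\le4^m\Pr\bigl[\,|\mathrm{Bin}(m,\tfrac14)-\tfrac m4|>\rho m\,\bigr]\le2\cdot4^me^{-2\rho^2m}\le2n^{2-2\rho^2}.
$$

Since $T_\ell^2=\mathrm{id}$, the map $\Phi$ is a linear combination of the $T_I$ with $|I|\le2\rho m$. The number of sandwiches in it is at most

$$
\sum_{i\le2\rho m}\binom mi4^i\le\rho^{-2\rho m}\sum_{i=0}^m\binom mi(4\rho)^i=\bigl(\rho^{-2\rho}(1+4\rho)\bigr)^m.
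$$

The base tends to one as $\rho\to0$. Fix $\rho$ small enough that the base is at most $2^\eta$. Then $\Phi$ uses at most $n^\eta$ sandwiches.

**Step 2: Applying the remainder quickly.** A short description of $\Psi(G)$ does not by itself give fast multiplication. We obtain this by applying Step 1 to eight groups of factors separately.

Suppose $N$ is a power of two. Write $N=n_1\cdots n_8$, where each $n_g=\Theta(N^{1/8})$ is a power of two. Let $T^{(g)}=\Phi^{(g)}+\Psi^{(g)}$ be the decomposition in dimension $n_g$.

The map $\Phi^{(1)}\otimes\cdots\otimes\Phi^{(8)}$ is a combination of at most $N^\eta$ sandwiches. These define the $c_a$ and $\Gamma_a$. By telescoping,

$$
R=\sum_{g=1}^8\Phi^{(1)}\otimes\cdots\otimes\Phi^{(g-1)}\otimes\Psi^{(g)}\otimes T^{(g+1)}\otimes\cdots\otimes T^{(8)}.
$$

Fix $g$ and a basis $(C_\nu)$ of the image of $\Psi^{(g)}$. After reordering tensor factors, the $g$-th term applied to $G$ has the form $\sum_\nu C_\nu\otimes R_\nu$. There are at most $2n_g^{2-2\rho^2}$ terms. Each $R_\nu$ is a square matrix of order $N/n_g$ whose entries are linear forms in $G$. Saving them takes $O(N^{2-\rho^2/4})$ words.

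To apply $C_\nu\otimes R_\nu$ to a vector, reshape the vector into an $(N/n_g)\times n_g$ matrix $Y$ and compute $R_\nu(YC_\nu^\top)$. Forming $YC_\nu^\top$ costs $O(Nn_g)=O(N^{9/8})$. Since $n_g=\Theta((N/n_g)^{1/7})$ and $1/7<0.17$, multiplication by $R_\nu$ costs $(N/n_g)^{2+o(1)}$, which is the larger bound.

Summing over $\nu$ and $g$ gives $N^{2-\rho^2/4+o(1)}$ operations. We may take $\delta=\rho^2/5$.

For general $N$, pad $G$ with zeros to the next power of two and keep the leading $N\times N$ block of the resulting equation. The leading block of a partial permutation matrix is again a partial permutation matrix. ∎

## Appendix C. Proof of Proposition 4.3

**Step 1: Schönhage's identity.** Let $x,y\in\mathbb R^3$ and $x',y'\in\mathbb R^{2\times2}$. Extend $x'$ to a $3\times3$ matrix whose third column and column sums are zero. Extend $y'$ so that its third row and row sums are zero. Define ten products, indexed by $\Lambda=\{0\}\cup[3]^2$:

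$$
\pi_{ab}=(x_a+x'_{ab})(y_b+y'_{ab}),\qquad \pi_0=-\Bigl(\sum_ax_a\Bigr)\Bigl(\sum_by_b\Bigr).
$$

In their sum, $\pi_0$ cancels the terms $x_ay_b$, and the zero sums cancel the mixed terms. Thus

$$
\sum_{\lambda\in\Lambda}\pi_\lambda=\sum_{a,b\le2}x'_{ab}y'_{ab}. \tag{5}
$$

**Step 2: Tensor powers.** Put $c=\lceil72/\gamma\rceil+1$ and $L=cm$, with $m$ chosen below. For a word $\lambda\in\Lambda^L$, the tensor product of the $\pi_{\lambda_\ell}$ is a product $f_\lambda g_\lambda$ of two linear forms. Each form is defined on

$$
(\mathbb R^3\oplus\mathbb R^4)^{\otimes L}=\bigoplus_{I\subseteq[L]}(\mathbb R^3)^{\otimes([L]\setminus I)}\otimes(\mathbb R^4)^{\otimes I}.
$$

Use only arguments supported on summands with $|I|=m$. Their components $X^I,Y^I$ are $3^{L-m}\times4^m$ matrices.

Fix such an $I$ and fix $a,b\in[3]^{[L]\setminus I}$. Sum $f_\lambda g_\lambda$ over the words with $\lambda_\ell=(a_\ell,b_\ell)$ outside $I$. By (5), only primed variables survive at positions in $I$. A pair of components $X^{I'},Y^{I''}$ can therefore contribute only if $I\subseteq I'\cap I''$, which forces $I'=I''=I$. These components have only unprimed variables outside $I$. Hence

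$$
\sum_{\lambda:\ \lambda_\ell=(a_\ell,b_\ell)\text{ for }\ell\notin I}f_\lambda g_\lambda=\langle X^I_a,Y^I_b\rangle. \tag{6}
$$

**Step 3: Private and shared products.** Let $\kappa=\bigl\lfloor\binom Lm^{1/2}\bigr\rfloor$ and $n=\kappa3^{L-m}$. Assign distinct $m$-sets $I(s,t)$ to the pairs $(s,t)\in[\kappa]^2$.

Given $X,Y\in\mathbb R^{n\times4^m}$, divide each into $\kappa$ groups of rows. Use group $s$ of $X$ as $X^{I(s,t)}$ and group $t$ of $Y$ as $Y^{I(s,t)}$. Set the other components to zero. Every inner product $\langle X_i,Y_j\rangle$ is now an instance of (6).

Exactly one word in that instance has $m$ zeros. Write its forms as $f_{ij},g_{ij}$. All its other words belong to the set $\Sigma$ of words with fewer than $m$ zeros. Multiplying by $B_{ij}$ and summing gives, for every $B\in\mathbb R^{n\times n}$,

$$
\langle X,BY\rangle=\sum_{i,j}B_{ij}f_{ij}(X)g_{ij}(Y)+\sum_{\lambda\in\Sigma}\sigma_\lambda(B)f_\lambda(X)g_\lambda(Y), \tag{7}
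$$

where each $\sigma_\lambda(B)$ is a sum of entries of $B$.

The number of words with $e$ zeros is $t_e=\binom Le9^{L-e}$. For $1\le e\le m$,

$$
\frac{t_{e-1}}{t_e}=\frac{9e}{L-e+1}\le\frac9{c-1}\le\frac12.
$$

Also $n^2\le t_m\le4n^2$. Summing the geometric series gives

$$
|\Sigma|\le\frac{18\,t_m}{c-1}\le\gamma n^2.
$$

**Step 4: Blocks.** Identity (7) is trilinear. It therefore remains valid when the $B_{ij}$ are blocks, the entries of $X$ and $Y$ are vectors, and each term is read as $f^\top Bg$. Comparing coefficients of $X$ expresses $BY$ through fixed linear combinations of the vectors $B_{ij}g_{ij}(Y)$ and $\sigma_\lambda(B)g_\lambda(Y)$.

Choose $m=\lfloor(\log_{100}N)/(2c)\rfloor$. Then $100^L\le\sqrt N$ and $n\le10^{L/2}\le N^{1/8}$. For $\beta=1/(10c)$ and large $N$ we have $4^m\ge N^\beta$, so $Y$ can be padded to $4^m$ columns.

The sketch consists of the blocks $\sigma_\lambda(B)$. Its size is at most $\gamma(N_1+n)(N_2+n)$, and multiplying by it takes at most two operations per saved word.

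There are at most $10^L$ terms in (7). Each form involves at most $n4^m\le10^L$ vectors of length at most $N$. Encoding and decoding therefore cost $O(100^LN)=O(N^{3/2})$. ∎

## Appendix D. I/O ledger and proofs of Theorems 4.4 and 4.7

**Correctness.** The columns of $Y_t$ are fixed in Step 1 of the algorithm. Those of $X_t$ are fixed there or come from earlier panels. Both matrices are thus available before panel $t$ is swept.

Proposition 4.3 returns their products with the panel. These give all products $Ay$ and $A^\top y$ and, by (3), all required products with $G_1$. Equation (4) and Proposition 4.1 then give the outputs.

Every valid pair lies in exactly one run of one block. No exponential is evaluated outside the sweeps. The algorithm therefore makes one pass.

**Proof of Theorem 4.4.** Let $J=O(rd^4)$ be the total number of products in Proposition 4.1. Choose

$$
\gamma=\varepsilon/20,\qquad p=\lceil J/\gamma\rceil,\qquad \eta=\beta/2,
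$$

where $\beta$ comes from Proposition 4.3. None of these depends on $N$. The matrices $X_t,Y_t$ have at most $J(h+1)=O(N^\eta)$ columns, which is at most $N^\beta$ for large $N$.

Outside the sweeps, the costs are bounded as follows.

| Component | Checkpoint words | Operations |
|---|---|---|
| Reduction, permutations and running sums | $O(N)$ | $O(N^{1+\eta})$ |
| Block diagonals $G_0$ | $(\gamma+o(1))N^2$ | $(2\gamma+o(1))N^2$ |
| Remainders $R(G_1)$ | $O(N^{2-\delta})$ | $O(N^{2-\delta})$ |
| Sketches, encoding and decoding | $(2\gamma+o(1))N^2$ | $(4\gamma+o(1))N^2$ |

Execute each of these operations by loading its operands and storing its result. This costs at most three transfers and one new HBM word. The resulting traffic is at most $(18\gamma+o(1))N^2$. The sweeps produce only $O(nN)$ further words, so total HBM use is at most $(9\gamma+o(1))N^2$.

A sweep holds $d+2$ words for each of $b$ rows, $d+2$ words for the current column, and three scratch words. These fit because $(b+2)(d+2)\le M$. Each visit of a run to a column costs $d+3$ transfers.

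All panels use the same row runs, and the visits fall into three classes:

- At most $N_+/b$ visits involve $b$ valid pairs.
- There are at most $n$ runs shorter than $b$. They make at most $nN$ visits.
- Under the causal mask, fewer than $b$ columns are partly valid for each full run. These account for at most $N$ visits.

Each row is loaded and stored at most $pn$ times. Together with initializing the column sums, this costs $O(nN)$. Since $n\le N^{1/8}$,

$$
\mathrm{IO}\le\frac{d+3}{b}N_++(18\gamma+o(1))N^2.
$$

This proves the theorem for large $N$. ∎

**Proof of Theorem 4.7.** Take $\eta=\mu/4$ and $p=\lceil N^{\mu/4}\rceil$. The matrices $X_t,Y_t$ have at most $w=O(N^{\mu/4})$ columns.

Omit the sketches and sweep each panel directly. Each held row occupies at most $d+2w$ words, for its query and its rows of $X_t$ and $A_tY_t$. We can therefore hold $\Theta(N^{3\mu/4})$ rows. A column visit costs at most $d+3w$ transfers. The sweeps and running sums together cost

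$$
O(N^{2-3\mu/4}w+pNw)=O(N^{2-\mu/2}),
$$

where we used $\mu\le1$.

The block diagonals need $O(N^{2-\mu/4})$ saved words and operations. The remainders need $O(N^{2-\delta})$. Take $\delta'=\min(\mu/4,\delta)$. ∎

## Appendix E. Proof of Theorem 4.5

We regard each word as a function of the inputs. Every such function is a quotient of real-analytic functions, so all words lie in a common field.

**Lemma E.1.** *A BoB program with a checkpoint of $W$ words evaluates at least $N_+-N-W$ distinct exponentials.*

*Proof.* We first show that the functions $\exp(S_{ij})$ are algebraically independent over the rational functions of the inputs. A relation would give

$$
\sum_\nu c_\nu(z)\exp\Bigl(\sum_{i,j}\nu_{ij}S_{ij}(z)\Bigr)=0,
$$

where $z$ lists the inputs, the integer arrays $\nu$ are distinct, and the $c_\nu$ are nonzero polynomials. The exponents are distinct quadratic forms. Choose $z$ at which their values are distinct and every $c_\nu(z)$ is nonzero. Along the ray $tz$, the term with the largest exponent dominates as $t\to\infty$, a contradiction.

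Let $\mathbb K$ be the field generated over $\mathbb R$ by the inputs, the checkpoint and the evaluated exponentials. It contains every output. It is closed under differentiation in a probe coordinate, because each generator has derivative zero or one.

By (2), the derivative of the first coordinate of $\overline{do}_i$ with respect to the first coordinate of $u_{V,j}$ is $P_{ij}$. Hence $\mathbb K$ contains

$$
P_{ij}/P_{i1}=\exp(S_{ij})/\exp(S_{i1})
$$

for every valid pair with $j\ne1$. These $N_+-N$ ratios are algebraically independent over the inputs. So $\mathbb K$ needs at least $N_+-N$ generators beyond the inputs, and only $W$ of them are checkpoint words. ∎

**Lemma E.2.** *Consider a point at which every set of at most $d$ queries is linearly independent, and likewise for the keys. If the gradients $\nabla S_{ij}$ for $(i,j)\in\mathcal E$ span a space of dimension at most $2M$, then*

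$$
|\mathcal E|\le2M+M^2/d^2.
$$

*Proof.* Let $\mathcal E_1$ consist of the $d$ leftmost pairs of $\mathcal E$ in each row. Let $\mathcal E_2$ consist of any $d$ pairs of $\mathcal E\setminus\mathcal E_1$ in each column. In both cases, take all available pairs if there are fewer than $d$.

We claim that the gradients indexed by $\mathcal E_1\cup\mathcal E_2$ are independent. A nonzero relation with coefficients $\lambda_{ij}$ would satisfy

$$
\sum_j\lambda_{ij}k_j=0\quad\text{for every }i,\qquad \sum_i\lambda_{ij}q_i=0\quad\text{for every }j.
$$

Every nonzero row or column of $\lambda$ then has more than $d$ nonzero entries. In the rightmost nonzero column, each nonzero entry has at least $d$ pairs of $\mathcal E$ to its left, so it belongs to $\mathcal E_2$. That column thus has at most $d$ nonzero entries, a contradiction. It follows that $|\mathcal E_1|+|\mathcal E_2|\le2M$.

Suppose the remaining pairs occupy $n_1$ rows and $n_2$ columns. Each such row contains $d$ pairs of $\mathcal E_1$, and each such column contains $d$ pairs of $\mathcal E_2$. Hence $(n_1+n_2)d\le2M$, and there are at most $n_1n_2\le M^2/d^2$ remaining pairs. ∎

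**Proof of Theorem 4.5.** Cut the program after every $M$-th transfer. This gives at most $\mathrm{IO}/M+1$ segments. Each segment receives at most $2M$ words: those initially in SRAM and those it loads.

Choose a generic input, at which all operations are defined and the independence hypothesis of Lemma E.2 holds. By the chain rule, the gradient of every word computed in a segment lies in the span of the gradients of the received words. This includes every score that the segment exponentiates.

Lemmas E.1 and E.2 now give

$$
\Bigl(\frac{\mathrm{IO}}M+1\Bigr)\Bigl(2M+\frac{M^2}{d^2}\Bigr)\ge N_+-N-W.
$$

Rearranging proves the theorem. ∎
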